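# Stable Compression of Infinite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reductions of Attias, Hanneke and Ramaswami for infinite label sets use binary compression schemes that are both *stable* and *infinitized*, meaning that they also compress infinite samples. We ask whether these two properties can always be combined, and obtain the following results. (1) They cannot. An explicit Borel class of VC dimension at most 3 has a stable scheme of size 3 and an infinitized scheme of constant size, but no stable infinitized scheme that keeps boundedly many examples, whatever side information is allowed. (2) For countable classes, stable infinitized compression reduces to stable compression of finite classes. (3) In VC dimension 1, on any domain, infinitized and stable infinitized compression are equivalent. Both are possible exactly for countable unions of classes with no infinite Littlestone tree. (4) In the adversarially robust setting, the existence of such schemes can be independent of ZFC already in VC dimension 1. For an explicit class and perturbation function, bounded-size schemes exist if and only if $2^{\aleph_0}<\aleph_\omega$.

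## 1 Introduction

A sample compression scheme keeps a few examples of a labeled sample and recovers all the labels from them (Littlestone and Warmuth, 1986). For finite samples, every class of VC dimension $d$ has a scheme whose size depends only on $d$. Moran and Yehudayoff (2016) proved the bound $2^{O(d)}$, and Cai et al. (2026) improved it to $O(d^2\log^2 d)$.

A scheme is *stable* if deleting examples that it did not keep leaves its output unchanged. Attias, Hanneke and Ramaswami (2024) showed that stability gives lossless reductions to binary compression. Each multiclass, real-valued or robust example is inflated into many binary examples, and stability lets the decoder repeat the compression on the inflated compression set. When one example inflates into infinitely many, the binary scheme must be stable on infinite samples. Their Appendix A studies infinitized schemes without stability and asks for a characterization of the classes that have them.

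This leaves a basic question about the hypothesis that the reductions actually use.

> *If a class has a bounded-size stable scheme and a bounded-size infinitized scheme, does it have a bounded-size scheme that is both?*

The strongest earlier result points to a positive answer. Zhou, Rong and Lin (2026) give stable schemes for infinite samples of size $O(d\log^2(2+\ell/d))$ whenever the Littlestone dimension $\ell$ is finite. We show that the answer is negative in general, and we prove two positive results that allow $\ell=\infty$.

### 1.1 Our Results

**Binary classification (Section 3).**

- We construct a Borel class of VC dimension at most 3 that has each kind of scheme separately, with constant size, but no bounded-size stable infinitized scheme (Theorem 3.1). The lower bound holds for countable samples, arbitrary side information, and stability of the predictor alone.
- If finite classes of VC dimension at most $d$ have stable schemes of size $f(d)$, then countable ones have stable infinitized schemes of size $f(2^{O(d)})+O(d)$ (Theorem 3.5). A version of the counterexample has only $\aleph_1$ concepts.
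- A class of VC dimension 1 has an infinitized scheme if and only if it is a countable union of classes with no infinite Littlestone tree. It then has a stable one of size 5 (Theorem 3.6). This solves the characterization problem of Attias et al. in VC dimension 1, which covers all three examples in their Appendix A.

**Adversarially robust classification (Section 4).**

- We give a class of VC dimension 1 and a perturbation function for which finite samples compress to one example. For infinite samples, the optimal size is $m+1$ or $m+2$ if $2^{\aleph_0}=\aleph_m$, and is unbounded if $2^{\aleph_0}>\aleph_\omega$. This holds with or without stability (Theorem 4.1).

### 1.2 Other Related Work

Stable schemes are due to Bousquet et al. (2020), and stability of the predictor to Hanneke and Kontorovich (2021). For finite classes, Benevides et al. (2026) announce a quadratic gap between stable and ordinary compression, based on no-clash teaching (Kirkpatrick, Simon and Zilles, 2019). Our lower bound also ends by exhibiting a clash, but the gap is infinite at constant dimension.

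Several older ideas enter the proofs. Our locks are a form of the locking sequences of Blum and Blum (1975). Lemma 3.3 adapts Kurepa's argument that the tree of well-ordered sets of rationals is not a countable union of antichains. Theorem 3.6 uses the tree structure of classes of VC dimension 1 (Ben-David, 2015). Its necessity proof is modeled on the characterization of $\sigma$-scattered linear orders by Ishiu and Moore (2009).

Section 4 uses the free set argument of Kuratowski (1951), which Ben-David et al. (2019) brought to learning theory through monotone compression. See Ben-David, Mansouri and Mehrotra (2026) for a recent independence result for positive-only learning. In those works learnability itself is undecidable. Our problem has a size-1 scheme for finite samples in ZFC.

## 2 Preliminaries

Classes are nonempty sets $\mathcal C\subseteq\{0,1\}^{\mathcal X}$, although subclasses may be empty. A *sample* is a set $S\subseteq\mathcal X\times\{0,1\}$. It is *realizable* if a single concept agrees with all of it. We write $s\preceq r$ when the binary string $s$ is a prefix of $r$, and call the elements of $2^{\mathbb N}$ *reals*.

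**Definition 2.1 (Compression Schemes).** A scheme consists of a map $\kappa(S)=(K(S),b(S))$, where $K(S)\subseteq S$ is finite and $b(S)$ is a finite bitstring, and a map $\rho$ such that the predictor $A(S)=\rho(\kappa(S))$ agrees with $S$.

- An ordinary scheme handles all finite realizable samples. An *infinitized* scheme handles infinite ones as well.
- The scheme has *size* $k$ if $|K(S)|+|b(S)|\le k$ for every $S$.
- It is *stable* if $K(S)\subseteq F\subseteq S$ implies $\kappa(F)=\kappa(S)$.

Our infinitized schemes work for samples of every cardinality. Our lower bounds use only countable samples, and they remain valid when $K(S)$ is transmitted as an ordered list.

**Definition 2.2 (Thin Classes).** An *infinite Littlestone tree* for $\mathcal D$ is a complete infinite binary tree with nodes labeled by points of $\mathcal X$, such that every finite path from the root is realized by a member of $\mathcal D$. We call $\mathcal D$ *thin* if it has no such tree.

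A point $x$ splits a class into two parts according to the label at $x$. We use three standard facts.

- **(T1)** A class that is not thin is split by some point into two parts that are not thin. Take the root of a tree.
- **(T2)** A union of two thin classes is thin. Given a tree for the union, either the first class realizes every finite path, or the second realizes all paths below some node.
- **(T3)** Thin classes have a rank $\operatorname{rk}$ that is monotone under inclusion, equals $-1$ on $\varnothing$, and is an ordinal otherwise. Whenever a nonempty thin class is split, at least one part has smaller rank.

The rank in (T3) is the ordinal Littlestone dimension of Bousquet et al. (2021). A nonempty class has rank at least $0$, and it has rank at least $\alpha+1$ if it splits into two parts of rank at least $\alpha$. A class whose rank exceeded every ordinal would split into two such classes, so it would not be thin.

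**Greedy rules.** Suppose the compression set is chosen in finitely many steps. Each step takes the first subset of $S$ in a linearly ordered family of finite samples, or records that $S$ contains none. The family and its order depend only on the earlier choices. If these first elements exist, then deleting unchosen examples changes no step. The rule is therefore stable, and the decoder recovers every choice by running it on the compression set. Ties are always broken by a fixed well-order.

**Lemma 2.3 (Countable Samples Suffice).** *Let $(\kappa,\rho)$ handle all countable realizable samples, and let $S$ be any realizable sample.*

*(a) Some $\rho(T,b)$ with $T\subseteq S$ finite agrees with $S$.*

*(b) Suppose that the scheme keeps at most $k$ examples, and that $K(S')\subseteq F\subseteq S'$ implies $A(F)=A(S')$ for every countable realizable $S'$. Then $S$ has a* lock*: a set $T\subseteq S$ with $|T|\le k$ such that $A(F)=A(T)$ for all finite $F$ with $T\subseteq F\subseteq S$.*

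**Proof.** If (a) fails, choose for each finite $T\subseteq S$ a countable $N(T)\subseteq S$ that contains an error of every $\rho(T,b)$. If (b) fails, choose for each $T\subseteq S$ of size at most $k$ a finite $N(T)$ with $T\subseteq N(T)\subseteq S$ and $A(N(T))\ne A(T)$.

In either case, close the empty set under $T\mapsto N(T)$. This gives a countable $S'\subseteq S$ with $N(T)\subseteq S'$ for $T=K(S')$. In case (a), $A(S')$ then errs on $S'$. In case (b), $A(N(T))=A(S')=A(T)$. Both are contradictions. ∎

If $T$ locks $S$, then $A(T)$ agrees with $S$, since $A(T)=A(T\cup\{z\})$ for each $z\in S$.

## 3 Stable Infinitized Compression for Binary Classification

### 3.1 Negative Result for Stable Infinitized Compression

**Theorem 3.1 (Stable and Infinitized Schemes Cannot Always Be Combined).** *There is a class $\mathcal C^*$ of VC dimension at most 3, with Polish domain and parameter space and a Borel evaluation map, such that:*

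1. *$\mathcal C^*$ has a stable scheme of size 3 for finite samples.*
2. *$\mathcal C^*$ has an infinitized scheme that uses 5 examples and $O(1)$ bits.*
3. *For no $k$ does $\mathcal C^*$ have a stable scheme for countable samples that keeps at most $k$ examples. This holds with arbitrary side information, even if only the predictor is required to be stable.*

**The class.** Let $\mathcal T$ be the set of partial functions from $\mathbb Q$ to $2^{\mathbb N}$. For $t\in\mathcal T$, let $t_{<q}$ be its restriction to the rationals below $q$. Write $w\sqsubseteq t$ if $w$ is the restriction of $t$ to an initial segment of $\operatorname{dom}t$, and put $E(w)=\{t:w\sqsubseteq t\}$.

A *pair* is an element $u=(w,r)$ of $\mathcal T\times2^{\mathbb N}$, and we write $r_u=r$. The pair *occurs* in $t$ if $t_{<q}=w$ and $t(q)=r$ for some $q\in\operatorname{dom}t$. Its *cone* $B_u$ is the set of $t$ in which it occurs.

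The domain is $\mathcal X=\mathcal T\times\{0,1\}^*$. For each pair $u$ and each integer $m\ge0$, the class $\mathcal C^*$ contains the concept
$$c_{u,m}(t,s)=1\iff s\preceq r_u\ \text{ and }\ \big(t\in B_u\ \text{ or }\ |s|<m\big).$$
Identifying $\mathcal T$ with $(2^{\mathbb N}\sqcup\{\bot\})^{\mathbb Q}$ makes the evaluation map Borel. The cones have two properties.

- **(P1)** If $u=(w,r)$ occurs in $w'$, then $E(w')\subseteq B_u\subseteq E(w)$.
- **(P2)** Only countably many pairs occur in a given $t$, and their cones form a chain.

Property (P1) follows from the definitions. For (P2), suppose $u,u'$ occur in $t$ at $q<q'$. Then $u$ occurs in $t_{<q'}$, so $B_{u'}\subseteq E(t_{<q'})\subseteq B_u$.

A positive example with a long string therefore reveals a countable list containing $u$. One with a short string need not, and the scheme does not know the cutoff $m$.

**Lemma 3.2 (Upper Bounds).** *$\mathcal C^*$ has VC dimension at most 3 and satisfies parts 1 and 2 of Theorem 3.1.*

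**Proof.** Suppose four points $(t_i,s_i)$ are shattered. Since they can all be positive, we may assume $s_1\preceq\dots\preceq s_4$. A concept $c_{u,m}$ that is 0 at the first point and 1 at the fourth has $s_4\preceq r_u$ and $m\le|s_1|$. It therefore labels the $i$th point by $\mathbb 1[t_i\in B_u]$. The patterns $0101$ and $0011$ give two incomparable cones containing $t_4$, contrary to (P2).

Now let $c_{u,m}$ realize $S$. If $S$ has no positive example, both schemes keep nothing and predict 0. Otherwise they output a predictor of the form
$$h_{\pi,j,B}(t,s)=1\iff s\preceq\pi\ \text{ and }\ \big(t\in B\ \text{ or }\ |s|<j\big).$$

*Part 1.* **Compression:** Keep a positive example $(t_1,s_1)$ with longest string. Next keep a negative example whose string is a prefix of $s_1$ and is as short as possible, and let $j$ be its length. If there is none, put $j=\infty$ and stop.

Let $I(t)$ be the intersection of the cones containing both $t_1$ and $t$, where the empty intersection is $\mathcal T$. By (P2), the sets $I(t)$ form a chain. Among the positive examples with $|s|\ge j$, keep one, $(t_3,s_3)$, with $I(t_3)$ largest. This is a greedy rule.

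**Reconstruction:** Output $h_{s_1,j,I(t_3)}$, where the last parameter is irrelevant if $j=\infty$. All positive examples are predicted correctly. If $j<\infty$, then $j\ge m$, so $t_1,t_3\in B_u$ and $I(t_3)\subseteq B_u$. A negative example with $s\preceq s_1$ has $|s|\ge j$ and $t\notin B_u$, so it is predicted 0. So is every other negative example.

*Part 2.* A constant number of bits records which cases apply and the role of each kept example. If no positive example has $t\in B_u$, then all positive strings are shorter than $m$. We keep an example with the longest such string $\pi$ and use $j=\infty$.

Otherwise keep a positive example with $t_1\in B_u$. A fixed enumeration of $\mathbb Q$ lists the pairs occurring in $t_1$, and $u$ is on this list. It remains to transmit $\pi$, $j$ and $B$.

If there is a longest positive string, keep an example with that string and call the string $\pi$. If not, keep a positive example whose string distinguishes $r_u$ from all different reals listed before $u$. The decoder takes the first listed real extending that string, which is $\pi=r_u$.

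Keep a negative example with $s\preceq\pi$ of least length $j$. If there is none, use $j=\infty$ and stop. Since $j\ge m$, the examples with $s\preceq\pi$ and $|s|\ge j$ are labeled by $\mathbb 1[t\in B_u]$. Let $B$ be the first listed cone that labels these examples correctly.

The finitely many earlier cones are all comparable with $B$. Among those smaller than $B$, the largest misses one of these positive examples, and then all of them miss it. Among those larger than $B$, the smallest contains one of these negative examples, and then all of them contain it. Keep these at most two examples. The decoder recovers $B$ as the first listed cone consistent with them. ∎

The lower bound needs many concepts whose locks use strings of bounded length and whose reals accumulate. The next lemma supplies them.

**Lemma 3.3 (Accumulation).** *Let $w\in\mathcal T$ have domain in $(-\infty,i)$, and let $R\subseteq2^{\mathbb N}$ be uncountable. Let $\chi$ assign a natural number to every pair $(v,r)$ with $w\sqsubseteq v$. Then there are $w'\sqsupseteq w$ with domain in $(-\infty,i+1)$, a number $m$, a set $D$ of such pairs, and an uncountable $R'\subseteq R$ with the following properties.*

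- *Every $u\in D$ occurs in $w'$ and has $\chi(u)=m$.*
- *Every real in $R'$ lies in the closure of $\{r_u:u\in D\}$ but not in this set.*

**Proof.** Fix positive weights $\varepsilon(m,s)$, for $m\in\mathbb N$ and $s\in\{0,1\}^*$, with sum at most 1. We choose $q_\xi,r_\xi,m_\xi,s_\xi$ by transfinite recursion. At stage $\xi$, put
$$v_\xi=w\cup\{(q_\eta,r_\eta):\eta<\xi\},\qquad P_m=\{r_\eta:\eta<\xi,\ m_\eta=m\}.$$
Stop if every $r\in R$ lies in the closure of $P_{\chi(v_\xi,r)}$.

Otherwise let $r_\xi\in R$ violate this condition, and put $m_\xi=\chi(v_\xi,r_\xi)$. Choose $s_\xi\preceq r_\xi$ that is a prefix of no member of $P_{m_\xi}$. Then $(m_\xi,s_\xi)$ differs from every earlier $(m_\eta,s_\eta)$. Put $a=i+\sum_{\eta<\xi}\varepsilon(m_\eta,s_\eta)$ and choose a rational $q_\xi\in(a,a+\varepsilon(m_\xi,s_\xi))$. These rationals increase with $\xi$ and stay in $(i,i+1)$.

There are only countably many values $(m,s)$, so the recursion stops at a countable stage $\xi$. At that stage the closures of the countable sets $P_m$ cover $R$. For some $m$, the set $R'=(R\cap\overline{P_m})\setminus P_m$ is therefore uncountable. Take $w'=v_\xi$ and $D=\{(v_\eta,r_\eta):\eta<\xi,\ m_\eta=m\}$. The pair $(v_\eta,r_\eta)$ occurs in $w'$ at $q_\eta$. ∎

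**Proof of Theorem 3.1.** It remains to prove part 3. Suppose such a scheme keeps at most $k$ examples. Lemma 2.3(b) does not restrict the side information, so every realizable sample has a lock of size at most $k$. We build a sample with $k+1$ disjoint regions, each of which its lock must meet.

*Construction.* Start with $w_0=\varnothing$ and $R_0=2^{\mathbb N}$, and write $E_i=E(w_i)$. Suppose $w_0,\dots,w_i$, $R_i$ and $m_0,\dots,m_{i-1}$ have been chosen. For a pair $u=(v,r)$ with $w_i\sqsubseteq v$, let $S_i(u)$ consist of:

- all $(t,s)$ with $s\not\preceq r$, labeled 0;
- all $(t,s)$ with $s\preceq r$ and $t\in B_u$, labeled 1;
- for each $l<i$, all $(t,s)$ with $s\preceq r$, $t\in E_l$ and $|s|<m_l$, labeled 1. We call this *layer $l$*.

The concept $c_{u,m}$ realizes this sample whenever $m\ge m_l$ for all $l<i$. Choose a lock $T_i(u)$ of $S_i(u)$, and let $\chi(u)$ exceed the lengths of all strings in it. Lemma 3.3, applied to $w_i$, $R_i$ and $\chi$, gives $w_{i+1}$, $m_i$, $D_i$ and $R_{i+1}$. By (P1),
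$$E_{i+1}\subseteq B_u\subseteq E_i\qquad\text{for every }u\in D_i.\tag{1}$$

After the steps $i=0,\dots,k$, choose $r^*\in R_{k+1}$. Put $u^*=(w_{k+1},r^*)$ and $S=S_{k+1}(u^*)$, and let $T$ be a lock of $S$.

*The clash.* The $k+1$ sets $E_i\setminus E_{i+1}$, for $0\le i\le k$, are disjoint. So for some $i$, no example of $T$ has its first coordinate in $E_i\setminus E_{i+1}$. Let $N$ exceed $m_i$ and the lengths of all strings in $T$. Since $r^*\in R_{i+1}$, some $u\in D_i$ has a real $r_u\ne r^*$ that agrees with $r^*$ on the first $N$ bits.

Put $S'=S_i(u)$ and $T'=T_i(u)$. A string appearing in $T\cup T'$ is a prefix of $r_u$ if and only if it is a prefix of $r^*$. Hence the negative examples of $T\cup T'$ belong to both $S$ and $S'$. So do its examples from layers below $i$.

Any other example $(t,s)$ of $T$ has $t\in E_i$, because $B_{u^*}\subseteq E_{k+1}$ and the sets $E_l$ decrease. By the choice of $i$, it has $t\in E_{i+1}$. Then $t\in B_u$ by (1), so the example belongs to $S'$.

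Any other example $(t,s)$ of $T'$ has $t\in B_u\subseteq E_i$ and $|s|<\chi(u)=m_i$. It therefore belongs to layer $i$ of $S$.

Thus $T\cup T'\subseteq S\cap S'$, and the two locks give
$$A(T)=A(T\cup T')=A(T').$$
This predictor agrees with both $S$ and $S'$. Now take $t=w_{k+1}\cup\{(k+1,r^*)\}\in B_{u^*}$, and a prefix $s$ of $r^*$ that is not a prefix of $r_u$. The point $(t,s)$ is positive in $S$ and negative in $S'$, a contradiction. ∎

**Remark 3.4 (A Counterexample of Cardinality $\aleph_1$).** Replace $\mathcal T$ by $\omega_1$, and the pairs by ordinals $\alpha<\omega_1$ carrying distinct reals $r_\alpha$. Put $B_\alpha=E(\alpha)=[\alpha,\omega_1)$ and $R_0=\{r_\alpha:\alpha<\omega_1\}$. Lemma 3.2 uses only (P2), which still holds.

In place of Lemma 3.3, choose a value of $\chi$ shared by uncountably many $\alpha\ge w$ with $r_\alpha\in R$. Let $D$ be a countable set of these ordinals whose reals are dense among theirs, let $R'$ consist of their remaining reals, and take $w'>\sup D$. At the end, choose $u^*\ge w_{k+1}$ with its real in $R_{k+1}$, and take $t=u^*$. The rest of the proof is unchanged.

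### 3.2 Additional Assumption: Countably Many Concepts

For countable classes, infinite samples create no new obstacle to bounded-size stable compression.

**Theorem 3.5 (Reducing Stable Infinitized Compression to Stable Compression).** *Suppose every finite class of VC dimension at most $d$ has a stable scheme of size $f(d)$, for every $d$. Then every countable class of VC dimension $d\ge1$, on any domain, has a stable infinitized scheme of size $f(2^{O(d)})+O(d)$.*

**Proof.** We first recall the argument of Moran and Yehudayoff (2016). There are $2\le k=O(d)$ and $p=2^{O(d)}$ with the following property. If $\mathcal H$ has VC dimension at most $d$ and realizes every subset of size at most $k$ of a finite sample, then a majority vote of $p$ members of $\mathcal H$ agrees with the whole sample.

Indeed, the $\varepsilon$-net theorem gives a concept of error at most $1/3$ under each distribution on the sample. The minimax theorem then gives a mixture of concepts that is right on each example with probability at least $2/3$. The dual class has VC dimension less than $2^{d+1}$, so the $\varepsilon$-approximation theorem replaces this mixture by $p$ concepts. Majority votes of $p$ concepts have VC dimension $O(dp\log p)=2^{O(d)}$.

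Enumerate the class as $c_1,c_2,\dots$, and let $n(T)$ be the least index of a concept consistent with $T$.

**Compression:** Keep a set $T\subseteq S$ of size at most $k$ that maximizes $n(T)$, and put $n=n(T)$. The maximum exists because $n(T)\le n(S)$.

The concepts $c_1,\dots,c_n$ divide $\mathcal X$ into finitely many cells. They realize every subset of $S$ of size at most $k$, so examples in the same cell have the same label. Thus $S$ induces a finite sample $\bar S$ on the cells. This sample is realizable by the finite class $\mathcal M_n$ of majority votes of $p$ concepts among $c_1,\dots,c_n$. Apply a fixed stable scheme for $\mathcal M_n$ to $\bar S$. For each labeled cell that it keeps, keep the first example of $S$ in that cell.

Suppose $F$ lies between the kept set and $S$. It gives the same $T$ and $n$. The induced sample $\bar F$ lies between the kept cells and $\bar S$, so it gives the same compression in $\mathcal M_n$ and the same first examples. The rule is therefore stable.

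**Reconstruction:** Run the rule on the kept set, and apply the resulting predictor for $\mathcal M_n$ to the cell of the test point. ∎

### 3.3 Additional Assumption: VC Dimension 1

**Theorem 3.6 (Characterization in VC Dimension 1).** *For a class $\mathcal C$ of VC dimension at most 1 on any domain, the following are equivalent.*

1. *$\mathcal C$ has a stable infinitized scheme of size 5.*
2. *$\mathcal C$ has a scheme for countable samples, not necessarily stable or of bounded size.*
3. *$\mathcal C$ is a countable union of thin classes.*

**Proof.** The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ is proved in Appendix A. We prove $3\Rightarrow1$.

After flipping labels, assume that the zero function belongs to $\mathcal C$. Any two of the sets $\{c\in\mathcal C:c(x)=1\}$ are then nested or disjoint, since otherwise two points are shattered. By (T2), $\mathcal C$ is an increasing union of thin classes $\mathcal C^1\subseteq\mathcal C^2\subseteq\cdots$. We use a greedy rule with three steps.

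*Step 1.* Keep a set $T\subseteq S$ of size at most 2 that maximizes the least $n$ for which $\mathcal C^n$ realizes $T$. The maximum exists because $S$ is realizable. Put $\mathcal D=\mathcal C^n$ and $\mathcal D_x=\{c\in\mathcal D:c(x)=1\}$. Every two examples of $S$ are realized in $\mathcal D$. If $S$ has no positive example, predict 0.

*Step 2.* Keep a positive example $x_0$ minimizing $\theta=\operatorname{rk}(\mathcal D_{x_0})\ge0$, and put
$$L=\{x:\operatorname{rk}(\mathcal D_x\cap\mathcal D_{x_0})=\theta\}.$$
If $x$ is positive in $S$, then $\mathcal D_x$ meets $\mathcal D_{x_0}$, so their intersection is one of the two sets. Minimality of $\theta$ gives $x\in L$.

The sets $\mathcal D_x$ with $x\in L$ form a chain. Indeed, two disjoint ones would split $\mathcal D_{x_0}$ into two parts of rank $\theta$, contrary to (T3). If no negative example lies in $L$, predict $\mathbb 1_L$.

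*Step 3.* Keep a positive example $p$ and a negative example $q\in L$ minimizing the rank $\theta'$ of $\mathcal G=\mathcal D_p\setminus\mathcal D_q$. Step 1 ensures that $\mathcal G\neq\varnothing$. Predict 1 at $x$ exactly when
$$x\in L\quad\text{and}\quad\operatorname{rk}(\mathcal G\cap\mathcal D_x)=\theta'.$$

If $x$ is positive, then $\mathcal G\cap\mathcal D_x$ equals $\mathcal G$ or $\mathcal D_x\setminus\mathcal D_q$. By minimality and monotonicity, its rank is $\theta'$.

If $x\in L$ is negative, then $\mathcal G\setminus\mathcal D_x$ equals $\mathcal G$ or $\mathcal D_p\setminus\mathcal D_x$, so its rank is $\theta'$. By (T3), $\mathcal G\cap\mathcal D_x$ has smaller rank. Negative examples outside $L$ are also predicted 0. ∎

Condition 3 is not necessary for infinitized compression in higher dimension. Suppose $\mathcal C^*$ is covered by countably many classes, and apply Lemma 3.3 with $\chi(u)$ the index of a class containing $c_{u,0}$. The closure of $\{r_u:u\in D\}$ is uncountable, so it contains a perfect set. The concepts $c_{u,0}$ with $u\in D$ then have an infinite Littlestone tree on the points $(w',s)$.

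**Open Problem 3.7.** Does the separation in Theorem 3.1 occur in VC dimension 2? Which classes of higher dimension have bounded-size stable infinitized schemes?

## 4 Infinitized Compression for Adversarially Robust Classification

Let $\mathcal U:\mathcal X\to2^{\mathcal X}$ satisfy $x\in\mathcal U(x)$. A predictor *robustly agrees* with $S$ if it equals $y$ on all of $\mathcal U(x)$ for each $(x,y)\in S$. A *robust* scheme must output such a predictor whenever some concept robustly agrees with $S$.

A stable infinitized scheme gives a robust infinitized scheme of the same size for every $\mathcal U$, by the inflation argument of Attias et al. (2024). Without such a scheme, the answer can depend on the axioms of set theory.

**Theorem 4.1 (Robust Infinitized Compression Is Independent of ZFC).** *There are a class of VC dimension 1 and a perturbation function, both Borel, with the following properties.*

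1. *Finite samples have a stable robust scheme of size 1.*
2. *If $2^{\aleph_0}\le\aleph_m$ with $m$ finite, there is a stable robust infinitized scheme of size $m+2$.*
3. *If $2^{\aleph_0}\ge\aleph_m$ with $m\ge1$ finite, no robust scheme for countable samples has size $m$.*

*Hence a bounded-size robust infinitized scheme, stable or not, exists if and only if $2^{\aleph_0}<\aleph_\omega$. If ZFC is consistent, this statement is independent of ZFC.*

**Proof.** The domain consists of a point $\top$ and, for each dimension $n\ge1$, two kinds of points:

- *cubes* $\sigma=(\sigma_0,\dots,\sigma_{n-1})$, which are tuples of binary strings of a common length, called the depth;
- *slices* $(n,l,p)$, where $0\le l<n$ and $p\in2^{\mathbb N}$.

For $a\in(2^{\mathbb N})^n$, the concept $c_a$ equals 1 exactly on $\top$ and on the $n$-dimensional cubes that contain $a$, meaning that $\sigma_l\preceq a_l$ for all $l$. Cubes are nested or disjoint, and all other points have constant labels. The VC dimension is therefore 1. Define
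$$\mathcal U(\top)=\{\top\},\qquad\mathcal U(\sigma)=\{\sigma,\top\},$$
$$\mathcal U(n,l,p)=\{(n,l,p)\}\cup\{\sigma\text{ of dimension }n:\sigma_l\not\preceq p\}.$$

Suppose $c_a$ robustly agrees with $S$, where $a$ has dimension $n$. The cubes of $S$ are then positive and contain $a$, and the slices of $S$ are negative. Its slices of dimension $n$ have the form $(n,l,a_l)$, so they form a finite set $F$. If $S$ has no cube, both schemes below keep nothing and predict 1 only at $\top$.

*Part 1.* Keep the deepest cube. Predict 1 on $\top$, on that cube, and on the cubes containing it.

*Part 2.* We use the monotone compression of Ben-David et al. (2019). Order the $n$-dimensional slices so that each has fewer than $\aleph_m$ predecessors, and keep the largest element of $F$. Repeat on the rest of $F$ inside the set of its predecessors, reordered in the same way with $m-1$ in place of $m$. All orders are fixed in advance.

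After at most $m+1$ steps, either $F$ is exhausted or the remaining set of predecessors is finite. This greedy rule therefore determines a finite set $F'\supseteq F$ of $n$-dimensional slices.

Say that a cube $\sigma$ *excludes* a slice $x$ if $\sigma\in\mathcal U(x)$. The cubes of $S$ form a chain, and a deeper cube excludes every slice that a shallower one does. Keep the shallowest cube of $S$ that excludes as many members of $F'$ as possible. Let $F''$ be the set of members that it does not exclude. Then $F\subseteq F''$, and no cube of $S$ excludes a member of $F''$.

Predict 1 on $\top$ and on the $n$-dimensional cubes that exclude no member of $F''$. This predictor robustly agrees with $S$. The kept cube determines $n$, and deleting other examples changes none of the choices, so the scheme is stable.

*Part 3.* Suppose a scheme has size $m$, and put $n=m+1$. Say that a predictor *pins* $(l,p)$ if it is 0 on $\mathcal U(n,l,p)$ and is 1 on $n$-dimensional cubes of arbitrarily large depth. For each $l$, a predictor pins at most one $p$.

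Fix sets $\Omega_l\subseteq2^{\mathbb N}$ of cardinality $\aleph_l$, for $0\le l\le m$. We choose $a_m,\dots,a_1$ in this order. At step $l$, consider all messages built from a bitstring and finitely many of the following:

- $\top$ and cubes;
- slices $(n,j,a_j)$ with $j>l$;
- slices $(n,j,p)$ with $j<l$ and $p\in\Omega_j$.

There are at most $\aleph_{l-1}$ such messages. Choose $a_l\in\Omega_l$ so that none of their reconstructions pins $(l,a_l)$.

Only finitely many messages of size $m$ contain all of $(n,1,a_1),\dots,(n,m,a_m)$. Choose $a_0\in\Omega_0$ so that none of their reconstructions pins $(0,a_0)$.

Let $S$ consist of all cubes containing $a$ and all $n$ slices $(n,l,a_l)$. This sample is countable and robustly realizable, so its reconstruction pins every $(l,a_l)$. By the choice of $a_1,\dots,a_m$, its message must contain each of the corresponding slices. This contradicts the choice of $a_0$.

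Finally, both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}=\aleph_{\omega+1}$ are consistent relative to ZFC (see Jech, 2003). ∎

## A Decomposing Classes of VC Dimension 1: Proof of Theorem 3.6, $2\Rightarrow3$

Extend $\rho$ arbitrarily to all finite messages. For $Z\subseteq\mathcal X$, let $H(Z)$ be the set of predictors $\rho(T,b)$ such that the points of $T$ lie in $Z$. By Lemma 2.3(a),
$$\text{for all }c\in\mathcal C\text{ and }Z\subseteq\mathcal X,\text{ some }h\in H(Z)\text{ agrees with }c\text{ on }Z.\tag{2}$$
This property passes to restrictions of $\mathcal C$ to subdomains.

Let $\bar{\mathcal C}$ be the class of functions that agree with some concept on each finite set. It also has VC dimension at most 1. Call $Z$ *closed* if:

- **(C1)** for each $h\in H(Z)\setminus\bar{\mathcal C}$, there is a finite subset of $Z$ on which $h$ agrees with no concept;
- **(C2)** for all $h_1,\dots,h_p\in H(Z)$ and $x\in\mathcal X$, some $z\in Z$ satisfies $h_i(z)=h_i(x)$ for every $i$.

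For closed $Z$, the predictor in (2) belongs to $\bar{\mathcal C}$ by (C1), and it is unique by (C2). We denote it by $\pi_Zc$. A *$Z$-fiber* of a class is the set of its members with a given restriction to $Z$.

**Lemma A.1 (Reflecting Littlestone Trees).** *Let $Z$ be closed. Suppose $\mathcal D\subseteq\mathcal C$ is not thin, but all its $Z$-fibers are thin. Then some $z\in Z$ splits $\mathcal D$ into two parts that are not thin. Consequently, $\mathcal D|_Z$ is not thin.*

**Proof.** By (T1), some $x\in\mathcal X$ splits $\mathcal D$ into two parts that are not thin. The concepts with $(\pi_Zc)(x)\ne c(x)$ lie in a single $Z$-fiber. Indeed, if two such concepts $c,c'$ differed at $z\in Z$, then $c,\pi_Zc,c',\pi_Zc'$ would shatter $\{x,z\}$. Remove this fiber from $\mathcal D$. By (T2), the parts $\mathcal D^y=\{c\in\mathcal D:c(x)=y\}$ are still not thin.

For each $y\in\{0,1\}$, choose $x_y$ that splits $\mathcal D^y$ into two parts that are not thin. Since $\{x,x_y\}$ is not shattered, all members of $\mathcal D^{1-y}$ have the same value $e_y$ at $x_y$. Put $\mathcal A_y=\{c\in\mathcal D^y:c(x_y)\ne e_y\}$, which is not thin. Choose $a_y\in\mathcal A_y$ and $b_y\in\mathcal D^y\setminus\mathcal A_y$.

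Each of $a_0,b_0,a_1,b_1$ agrees with its image under $\pi_Z$ on $Z\cup\{x\}$. By (C2), there is $z\in Z$ at which these four concepts have the same values as at $x$. On $(x_y,z)$, the concepts $a_y$, $b_y$ and $a_{1-y}$ realize
$$(1-e_y,\,y),\qquad(e_y,\,y),\qquad(e_y,\,1-y).$$
The fourth pattern cannot occur, so every member of $\mathcal A_y$ has value $y$ at $z$. Thus $z$ separates $\mathcal A_0$ from $\mathcal A_1$.

Both parts of this split again satisfy the hypothesis. Iterating gives an infinite Littlestone tree whose nodes all lie in $Z$. ∎

**Proof of $2\Rightarrow3$.** We show by induction on $\lambda=|\mathcal X|$ that (2) implies condition 3. If $\mathcal X$ is countable, then $\mathcal C\subseteq H(\mathcal X)$ is countable, and singletons are thin.

Suppose $\lambda$ is uncountable, and enumerate $\mathcal X$ in order type $\lambda$. Fix witnesses for (C1) and (C2) in advance, using one witness in (C2) for each tuple of predictors and each pattern that it takes. Each finite set of points requires only countably many witnesses.

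For $\alpha\le\lambda$, let $Z_\alpha$ be the closure of the first $\alpha$ points under these witnesses. The sets $Z_\alpha$ are closed and increasing. At a limit ordinal, $Z_\alpha$ is the union of the earlier sets. Also $Z_0$ is countable, $|Z_\alpha|<\lambda$ for $\alpha<\lambda$, and $Z_\lambda=\mathcal X$. Write $\pi_\alpha=\pi_{Z_\alpha}$.

Call $\alpha$ a *change* of $c$ if $\pi_{\alpha+1}c\ne\pi_\alpha c$. Every concept has finitely many changes. To see this, suppose $\alpha_1<\alpha_2<\cdots$ are changes with supremum $\delta$. Then $\pi_\delta c\in H(Z_{\alpha_i})$ for some $i$. Uniqueness gives $\pi_{\alpha_i}c=\pi_\delta c=\pi_{\alpha_i+1}c$, a contradiction.

Uniqueness also shows that, if $c\ne\pi_\gamma c$, then the first change of $c$ at or after $\gamma$ is the least $\alpha$ for which $c$ and $\pi_\gamma c$ differ on $Z_{\alpha+1}$.

By induction, for $\alpha<\lambda$ we can write $\mathcal C|_{Z_{\alpha+1}}=\bigcup_{m\in\mathbb N}\mathcal E_{\alpha,m}$ with every $\mathcal E_{\alpha,m}$ thin. The *color* of a change $\alpha$ of $c$ is the least $m$ with $c|_{Z_{\alpha+1}}\in\mathcal E_{\alpha,m}$. There are countably many possibilities for $\pi_0c$ and for the finite sequence of colors of $c$. It therefore suffices to prove the following claim and apply it with $\gamma=0$.

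*Claim. Suppose all members of $\mathcal D\subseteq\mathcal C$ have the same image $h$ under $\pi_\gamma$, and the same color sequence $m_1,\dots,m_n$ for their changes at or after $\gamma$. Then $\mathcal D$ is thin.*

We use induction on $n$. If $n=0$, then $\mathcal D\subseteq\{h\}$. Otherwise let $\alpha(c)$ be the first change of $c$ at or after $\gamma$, and put
$$\mathcal D_{<\beta}=\{c\in\mathcal D:\alpha(c)<\beta\}=\{c\in\mathcal D:c|_{Z_\beta}\ne h|_{Z_\beta}\}.$$
Members of one $Z_\beta$-fiber of $\mathcal D_{<\beta}$ share their first change $\alpha$, their image under $\pi_{\alpha+1}$, and their remaining $n-1$ colors. These fibers are thin by induction.

Suppose $\mathcal D=\mathcal D_{<\lambda}$ is not thin, and let $\beta$ be least such that $\mathcal D_{<\beta}$ is not thin. Lemma A.1 gives $z\in Z_\beta$ that splits this class into two parts that are not thin. If $\beta$ were a limit, then $z\in Z_{\beta'}$ for some $\beta'<\beta$. The part that disagrees with $h$ at $z$ would lie in $\mathcal D_{<\beta'}$, contradicting minimality.

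Hence $\beta=\alpha+1$. By (T2), the class $\mathcal D'=\mathcal D_{<\alpha+1}\setminus\mathcal D_{<\alpha}$ is not thin. By Lemma A.1, neither is $\mathcal D'|_{Z_{\alpha+1}}$. But this restriction is contained in the thin class $\mathcal E_{\alpha,m_1}$. This contradiction proves the claim and the theorem. ∎
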